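# Off-Line Excitation of Revolute Manipulators with Partially Known Desired Trajectories: The Exact Loss of Rank under a Path Tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines the rank that can be guaranteed off-line for a concurrent learning memory stack when the desired trajectory is known only up to a position tolerance. We consider fixed-base serial arms with revolute joints. Let $p$ be the number of base inertial parameters and $\nu$ the number of links whose orientation has three degrees of freedom. Every trajectory is shown to be a uniform limit of smooth trajectories, with any prescribed stops, along which a $\nu$-dimensional family of arms requires exactly the same torque.

Conversely, consider an arm under gravity, with known friction, that follows a generic path with more than $p^2$ prescribed stops. If the tolerance $\epsilon$ is small enough, no timing and no deviation within the tolerance can hide more than $\nu$ parameters. The guaranteed rank is then exactly $p-\nu$, which is $p$ for planar arms and $p-3$ for a PUMA type arm. In the same setting, hiding a parameter takes joint travel of order at least $1/\epsilon$. For $\nu\ge1$, this order is attained on paths that avoid gimbal lock. If only waypoints are known, one parameter can be hidden for each link whose orientation has at least two degrees of freedom.

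## I. Introduction

Concurrent and composite learning controllers identify the parameters of a robot from stored data, provided that the stored regression matrices have full rank [1]–[3]. This condition is normally imposed on closed loop signals, so it can be checked only after the robot has moved. Zergeroglu, Tatlicioglu and Obuz [4] proposed to fill the memory stack with regressors of the desired trajectory instead. The rank can then be checked off-line, and Remark 2 of [4] states that this remains possible when the desired trajectory is partially known.

That statement is clear if an exciting piece of the trajectory is known exactly. Often, however, one knows only a path, a tolerance and a list of stops, and the rest is left to an on-line planner. We ask which rank this information guarantees. The same question arises for the actual motion of a robot when only its position error is known to be small.

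In this work, the question is answered by a count on the joint axes. For every revolute arm, we construct motions that follow any path within any tolerance and hide one parameter for each link with three rotational degrees of freedom. We then prove that nothing more can be hidden, assuming gravity, known friction, sufficiently many generic stops and a small tolerance. Two extensions treat bounded joint travel and tasks given by waypoints alone.

Which parameters affect the torque for *some* motion is a classical question [5], with a provably correct recursive solution in [6]. The transfer of inertia across joints used below comes from these works. Another line of research designs *one* trajectory with a well conditioned regressor [7], [8]; see [9], [10] for recent examples. We know of no earlier result on the *worst* motion compatible with a positional specification.

Our constraint on a single link is that of Suslov's rigid body [11], and the constrained chain resembles a vehicle with trailers [12]. Approximation by nonholonomic paths, and its cost, are also classical [13], [14]. What is new here is that $\nu$ such constraints can hide physical parameters of a fully actuated arm simultaneously, and that this count is sharp.

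## II. Dynamic Model and Properties

Consider a serial arm with $n$ direct drive revolute joints on a fixed base, modeled as in [4] by
$$M(q)\ddot q+C(q,\dot q)\dot q+G(q)+F_d\dot q=\tau,\qquad q\in\mathbb R^n .$$
Let $z_j(q)$ be the unit vector along axis $j$, let $o_j(q)$ be a point fixed on this axis, and let $R_j(q)$ be the orientation of link $j$. Consecutive parallel axes are given the same direction.

A vector or tensor is *attached* to link $j$ if it is constant in the frame of that link. Thus $z_j$ and $\Pi_j\triangleq I_3-z_jz_j^T$ are attached to both links $j-1$ and $j$. For a joint velocity $v$, link $j$ has angular velocity
$$\omega_j(v)=\sum_{i\le j}v_iz_i ,$$
and a vector $u$ attached to it satisfies $\dot u=\omega_j\times u$. The Lagrangian is
$$L=\sum_{j=1}^n\Big[\tfrac12\mu_j\|\dot o_j\|^2+\dot o_j\cdot(\omega_j\times h_j)+\tfrac12\omega_j^TJ_j\omega_j+g\cdot(\mu_jo_j+h_j)\Big].\tag{1}$$
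Here $g$ is the gravitational acceleration and $\mu_j$ is the mass. The first moment $h_j$ and the symmetric inertia tensor $J_j$ are taken about $o_j$ and are attached to link $j$.

Let $\mathcal P$ be the vector space of all functions (1), modulo constants, with parameters of arbitrary sign. Its dimension $p$ is the number of base inertial parameters. We write $\delta\in\mathcal P$ as $L_\delta=\frac12v^TM_\delta(q)v-U_\delta(q)$, and define the regressor by
$$Y(q,\dot q,\ddot q)\delta\triangleq\frac{d}{dt}\frac{\partial L_\delta}{\partial v}-\frac{\partial L_\delta}{\partial q}.$$
The arm with parameter vector $\theta\in\mathcal P$ then satisfies $\tau=Y\theta+F_d\dot q$.

**Property 1.** The function $U_\delta$ and the entries of $M_\delta$ are trigonometric polynomials in $q$, and they are linear in $\delta$.

**Property 2** ([5], [6]). The mass $\mu_j$, the component of $h_j$ along $z_j$, and any multiple of $\Pi_j$ in $J_j$ can be moved to link $j-1$, or dropped if $j=1$, without changing the element of $\mathcal P$. Indeed, they describe signed masses on axis $j$, whose points belong to both links.

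Divide the joints into maximal runs of consecutive parallel axes. Let the first run end at joint $n_1$ and the second at joint $n_2$, with $n_2=n$ if there is only one run. Define
$$\nu\triangleq n-n_2 .$$

**Property 3.** Put $\phi_j=q_1+\dots+q_j$ and $\psi_j=q_{n_1+1}+\dots+q_j$.

- For $j\le n_1$, the axis $z_j=z_1$ is constant and $\omega_j=\dot\phi_jz_1$.
- For $n_1<j\le n_2$, the orientation $R_j$ depends only on $(\phi_{n_1},\psi_j)$, and $\omega_j=\dot\phi_{n_1}z_1+\dot\psi_jz_j$.
- For $j>n_1$, the axis $z_j$ is not constant. If joint $i$ ends the preceding run, then $\partial z_j/\partial q_i=z_i\times z_j\ne0$.

The last $\nu$ links are exactly those whose orientation has three degrees of freedom. Planar arms and the three joint elbow arm have $\nu=0$. A UR type arm has $\nu=2$, and a PUMA type arm has $\nu=3$. If $n\ge2$ and no consecutive axes are parallel, then $\nu=n-2$.

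A *motion* is a $C^2$ function $q(t)$, and a *stop* is a time at which $\dot q=\ddot q=0$. The space of parameters *hidden* by a motion is
$$K(q)\triangleq\{\delta\in\mathcal P:\ Y(q(t),\dot q(t),\ddot q(t))\delta=0\ \text{for all }t\}.$$
The stack of [4], built along this motion, is $\sum_iY_f^T(t_i)Y_f(t_i)$, where $\dot Y_f+\beta Y_f=\beta Y$, $Y_f(0)=0$ and $\beta>0$. The space $K(q)$ is the intersection of the kernels of all $Y_f(t)$. Hence every stack has rank at most $p-\dim K(q)$. Equality holds for a suitable choice of at most $p$ times, which may depend on the motion.

A *task* is a piecewise $C^1$ path $\gamma:[0,1]\to\mathbb R^n$ with finitely many *marks* $s_i\in[0,1]$. A motion on $[0,T]$ *follows the task within $\epsilon$* if there is a continuous nondecreasing map $s$ of $[0,T]$ onto $[0,1]$ such that
$$\|q(t)-\gamma(s(t))\|\le\epsilon\quad\text{for all }t,$$
and if, for each mark $s_i$, the motion has a stop at a time with $s(t)=s_i$. The timing is otherwise free. The *guaranteed rank* $p_\epsilon$ is the minimum of $p-\dim K(q)$ over these motions.

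**Assumption 1.** The gravity vector $g$ is nonzero and $F_d$ is known. This is used only in the results that guarantee rank.

## III. Trajectories That Hide Inertia Parameters

### A. Constraint Development

For a vector $u_j$ attached to link $j$, define the one-form
$$\alpha_j\triangleq u_j\cdot\omega_j .$$
Adding $u_ju_j^T$ to $J_j$ adds $\frac12\alpha_j(v)^2$ to the Lagrangian, so $\alpha_j^2\in\mathcal P$. Both partial derivatives of $\alpha_j(v)^2$ contain the factor $\alpha_j(v)$. Therefore
$$\alpha_j(\dot q)\equiv0\quad\Longrightarrow\quad\alpha_j^2\in K(q).\tag{2}$$

The constraint in (2) restricts the velocity, but it need not restrict the position. For example, take three joints with $z_1\perp z_2\perp z_3$ and $z_1\cdot z_3=\cos q_2$. The choice $u_3=z_3$ gives $\alpha_3=dq_3+\cos q_2\,dq_1$. For $0<\epsilon<1$, this form vanishes along
$$q_1=\epsilon\sin\sigma,\qquad q_2=\arccos(-\epsilon\cos\sigma),\qquad q_3=t+\tfrac{\epsilon^2}{4}\sin2\sigma,\qquad\sigma=2t/\epsilon^2 .$$
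The third joint turns indefinitely while the other two barely move. Yet the axial inertia of the third link has no effect on any torque.

A distribution is *bracket generating* if its vector fields and their iterated Lie brackets span the tangent space at every point. We use two standard results [13, Ch. 5].

- *Chow–Rashevskii theorem.* If a family of smooth vector fields on a connected manifold is bracket generating, then any two points are joined by finitely many of their integral arcs, traversed in either direction.
- *Nagano's theorem.* For real analytic vector fields, the dimension spanned by the fields and all their brackets is constant along their integral curves.

The following lemma is proved in the Appendix.

**Lemma 1.** For every arm, there are vectors $u_j$ attached to the links $j>n_2$, with $u_j\cdot z_j=1$, such that $\mathcal D^*\triangleq\bigcap_{j>n_2}\ker\alpha_j$ is bracket generating on all of $\mathbb R^n$.

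### B. Approximation Analysis

**Theorem 1.** For every arm, there is a subspace $K^*\subset\mathcal P$ of dimension $\nu$, consisting of changes of the inertia tensors only, with the following property. Let $q_d(t)$ and $\epsilon(t)>0$ be continuous on $[0,T]$ or $[0,\infty)$, and let $\mathcal T$ be a locally finite set of times. Then there is a $C^\infty$ motion such that
$$\|q(t)-q_d(t)\|\le\epsilon(t)\ \text{ for all }t,\qquad K(q)\supseteq K^*,$$
and which stops exactly at $q_d(t)$ for each $t\in\mathcal T$. In particular, $p_\epsilon\le p-\nu$ for every task and every $\epsilon>0$.

*Proof.* Take the vectors of Lemma 1 and put $K^*=\operatorname{span}\{\alpha_j^2:j>n_2\}$. Since $\alpha_j=dq_j+u_j\cdot\omega_{j-1}$, these forms are pointwise independent. Thus $\dim K^*=\nu$.

Choose a locally finite partition of the time interval that contains $\mathcal T$. Make it so fine that, on each piece, $q_d$ lies in an open ball whose diameter is at most the minimum of $\epsilon$ on that piece. Apply the Chow–Rashevskii theorem inside this ball. It joins the two end values of $q_d$ by finitely many smooth arcs tangent to $\mathcal D^*$.

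Traverse these arcs in the allotted time, each with a smooth time law whose derivatives all vanish at both ends. The resulting motion is $C^\infty$, meets the tolerance, and stops at $q_d(t)$ at every partition point. It is tangent to $\mathcal D^*$, so (2) gives $K(q)\supseteq K^*$. For the last statement, take $q_d=\gamma$ and let $\mathcal T$ be the set of marks. ∎

**Remark 1.** If this motion is used as the desired trajectory, the stack of [4] has at least $\nu$ zero eigenvalues for every filter and every choice of recording times. The same is true after any change of the time law.

If it is the actual motion, the arms $\theta$ and $\theta+\delta$, with $\delta\in K^*$, produce identical records of $q,\dot q,\ddot q,\tau$. No estimator can distinguish them. Both are physically realizable when $\theta$ is interior to the realizable set and $\delta$ is small. For $\nu\ge1$, a persistently exciting desired trajectory and an exponentially decaying position error therefore do not, by themselves, imply identifiability.

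**Remark 2.** We do not claim that the controllers of [4] generate these motions. Those controllers also aim at a small velocity error, which our motions need not have. We examine only the rank hypothesis of [4] and use none of its convergence theorems. Their proofs bound the mismatch stored at a past time by the current tracking error, a step that we could not justify.

## IV. Guaranteed Rank

We now show that Theorem 1 cannot be improved. The difficulty is that a hidden $\delta$ is a difference of two arms. Its inertia matrix may be indefinite or singular, and it depends on the motion.

### A. Structure of the Hidden Parameters

**Lemma 2.** Let $M(q)$ be a smooth symmetric matrix of constant rank on an open set $B$.

(a) If $q\in B$ and $M(q)v=0$, then $v^T(\partial M/\partial q_i)v=0$ for all $i$.

(b) Suppose that a solution of the Euler–Lagrange equation of $\frac12v^TMv$ stays in $B$ on $[t_0,t_1]$ and has $\dot q(t_0)=0$. Then $M(q)\dot q=0$ on $[t_0,t_1]$.

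*Proof.* The pseudoinverse $M^+$ is smooth on $B$. Differentiating $M=MM^+M$ gives three terms, each with a factor $M$ at one end. On compact subsets of $B$, we therefore have
$$|v^T(\partial M/\partial q_i)v|\le c\|v\|\,\|Mv\|$$
for some constant $c$. This proves (a).

The momentum $\pi=M\dot q$ satisfies $\dot\pi_i=\frac12\dot q^T(\partial M/\partial q_i)\dot q$ and $\pi(t_0)=0$. The same bound and Gronwall's inequality prove (b). ∎

**Lemma 3.** Let $g\ne0$, and let $\delta_1,\dots,\delta_d\in\mathcal P$ have constant potentials. Suppose that, on an open ball $B$, each $M_{\delta_l}$ has constant rank and $\mathcal D=\bigcap_l\ker M_{\delta_l}$ is a bracket generating distribution of constant dimension. Then there are vectors $u_j$ attached to the links $j>n_2$, possibly zero, such that
$$\delta_1,\dots,\delta_d\in\operatorname{span}\{\alpha_j^2:\ j>n_2\}.$$

*Proof.* We use two facts repeatedly. First, a function whose derivative vanishes along $\mathcal D$ is locally constant, because $\mathcal D$ is bracket generating. Second, the set of pairs $(q,v)$ with $q\in B$ and $v\in\mathcal D(q)$ is a connected analytic manifold. An analytic identity that holds on an open part of it therefore holds on all of it.

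*Step 1: the possible constraints.* For $j>n_1$, let $A_j$ be the space of vectors $u$ attached to link $j$ for which $u\cdot\omega_j$ vanishes on $\mathcal D$.

Suppose that $\dim A_j\ge2$. Then, on $\mathcal D$, the vector $\omega_j$ is parallel to some attached unit vector $e$. Thus $\dot e=\omega_j\times e=0$ along $\mathcal D$, and $e$ is constant on $B$. This gives $z_i\times e=0$ for all $i\le j$, although $z_1$ and $z_{n_1+1}$ are not parallel. Hence $\dim A_j\le1$. Let $u_j$ span $A_j$.

If $n_1<j\le n_2$, Property 3 shows that $\alpha_j$ is a one-form in just two variables. Near a point of $B$ where it is nonzero, it would be a nonzero multiple of the differential of a nonconstant function. This is impossible because it vanishes on $\mathcal D$. Therefore
$$\alpha_j\equiv0\qquad(n_1<j\le n_2).\tag{3}$$

*Step 2: the induction.* Let $\mathcal Z$ be the space of $\delta\in\mathcal P$ with constant potential such that
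$$\partial L_\delta/\partial v=0,\qquad\partial L_\delta/\partial q=0\qquad\text{on }\mathcal D.\tag{4}$$
It contains every $\delta_l$, by Lemma 2(a), and every $\alpha_j^2$ from Step 1.

Let $\delta\in\mathcal Z$ have a representation (1) that uses only links $1,\dots,j$. We show that it has one using only links $1,\dots,j-1$, after a multiple of $\alpha_j^2$ is subtracted if $j>n_1$. Descending induction on $j$, together with (3), then proves the lemma.

By Property 2, assume that $\mu_j=0$ and $h_j\perp z_j$. Only the term of link $j$ depends on $q_j$ or $v_j$. Since the potential is constant, $g\cdot(z_j\times h_j)\equiv0$. Varying $q_j$ shows that
$$h_j=0\quad\text{or}\quad z_j(q)\parallel g\ \text{ for all }q.\tag{5}$$

*Case $j>n_1$.* The axis $z_j$ is not constant, so $h_j=0$. The $j$th components of (4) read
$$z_j\cdot J_j\omega_j=0,\qquad(\omega_j\times z_j)\cdot J_j\omega_j=0 .$$
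Because $z_j$ is not constant, $\dot z_j=\omega_j\times z_j$ is nonzero on a nonempty open part of $\mathcal D$. There, the two equations give
$$J_j\omega_j=\kappa\,\Pi_j\omega_j\tag{6}$$
for a continuous scalar function $\kappa$.

In the link frame, $J_j$ and $\Pi_j$ are constant symmetric matrices. Solutions of (6) with different values of $\kappa$ thus have orthogonal projections onto the plane $z_j^\perp$, and these projections are nonzero. So $\kappa$ takes at most two values and is locally constant. By analyticity, (6) holds on all of $\mathcal D$ with one constant $\kappa$.

The range of the symmetric tensor $J_j-\kappa\Pi_j$ now lies in $A_j$. Consequently,
$$J_j=\kappa\Pi_j+c\,u_ju_j^T$$
for some constant $c$. Subtract $\frac c2\alpha_j^2$ and move $\kappa\Pi_j$ to link $j-1$.

*Case $j\le n_1$.* Write $z=z_j$, $h=h_j$ and $J_z=z^TJ_jz$. By (5), $g\cdot h=0$. The term of link $j$ is therefore
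$$\dot\phi_j\,\dot o_j\cdot(z\times h)+\tfrac12J_z\dot\phi_j^2,\tag{7}$$
and (4) gives
$$\dot o_j\cdot(z\times h)+J_z\dot\phi_j=0,\qquad\dot\phi_j\,(\dot o_j\cdot h)=0\qquad\text{on }\mathcal D.$$
The function $\phi_j$ is not constant, so $\dot\phi_j\ne0$ on a dense part of $\mathcal D$. Hence $\dot o_j\cdot h=0$ on $\mathcal D$.

If $h=0$, the first equation gives $J_z=0$. If $h\ne0$, consider the point $x=o_j+J_zh/\|h\|^2$. Along $\mathcal D$, its velocity is orthogonal to $h$, to $z\times h$ and to $z$. Thus $x$ is constant on $B$, and hence everywhere. Differentiating with respect to $q_j$ gives $J_z=0$, so $o_j$ is constant. In both cases (7) vanishes identically. ∎

### B. Generic Tasks

We next collect, in one compact family, the differential forms that can obstruct a motion.

Given $\delta_1,\dots,\delta_d\in\mathcal P$ with $1\le d\le p$, stack the matrices $M_{\delta_l}$ into a matrix $\mathbf M$ with $n$ columns. For a minor $\Delta$ of size $r$, Cramer's rule gives $n-r$ vector fields that are annihilated by the rows of that minor. Their nonzero entries are minors of $\mathbf M$, up to sign. If $r$ is the maximal rank of $\mathbf M$, these *Cramer fields* span $\ker\mathbf M$ wherever $\Delta\ne0$.

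Let $f_l$ denote any minor of $M_{\delta_l}$. Consider the forms
$$dU_{\delta_1},\tag{8}$$
$$f_1\sum_{k=1}^n(M_{\delta_1})_{ik}\,dq_k\qquad(1\le i\le n),\tag{9}$$
$$\Delta f_1\cdots f_d\ \iota_{Z_1}\cdots\iota_{Z_m}(dq_1\wedge\dots\wedge dq_n)\qquad(0\le m<n).\tag{10}$$
Here $\iota$ denotes contraction, and each $Z_i$ is a bracket of length at most $n$ of the Cramer fields. The fields themselves count as brackets of length one.

There are finitely many choices of indices, minors and brackets. For each choice, the form is a polynomial function of $(\delta_1,\dots,\delta_d)$. By Property 1, all these forms lie in one finite dimensional space of forms with trigonometric polynomial coefficients. Fix a Euclidean norm on that space. Let $\mathcal F$ be the closure of the set of all nonzero forms (8)–(10), normalized to unit length. It is compact and depends only on the geometry of the arm and on $g$.

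A task is called *generic* if, for each $\Omega\in\mathcal F$, there is a mark $s_i<1$ such that
$$\iota_{w_i}\Omega(a_i)\ne0,\qquad a_i=\gamma(s_i),\quad w_i=\gamma'(s_i^+).\tag{11}$$

**Lemma 4.** Let $N>p^2$. For Lebesgue almost every $(a_i,w_i)_{i=1}^N$, every task with marks at the configurations $a_i$ and outgoing tangents $w_i$ is generic.

*Proof.* Semialgebraic maps and closures do not increase dimension [15, Sec. 2.8]. Hence $\mathcal F$ is semialgebraic of dimension at most $p^2$.

Represent each angle by its cosine and sine. For fixed $\Omega\in\mathcal F$, the pairs $(a,w)$ with $\iota_w\Omega(a)=0$ form a semialgebraic set of dimension at most $2n-1$. The tuples $(\Omega,(a_i,w_i)_{i\le N})$ for which (11) fails at every $i$ thus form a set of dimension at most
$$p^2+N(2n-1)<2nN .$$
Its projection onto the variables $(a_i,w_i)_{i\le N}$ has measure zero. ∎

In particular, almost every polygon with at least $2p^2+2$ vertices is a generic task when its vertices are marked. To see this, apply Lemma 4 to alternate edges.

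### C. Rank Analysis

**Theorem 2.** Under Assumption 1, every generic task has an $\epsilon_0>0$ with the following property. If a motion follows the task within $\epsilon_0$, then
$$K(q)\subseteq\operatorname{span}\{(u_j\cdot\omega_j)^2:\ j>n_2\}\tag{12}$$
for some vectors $u_j$ attached to the respective links, which may depend on the motion. Consequently,
$$p_\epsilon=p-\nu\qquad\text{for all }0<\epsilon\le\epsilon_0 .$$

*Proof.* *Step 1: hidden potentials are constant.* Suppose that motions with tolerances tending to zero hide parameters $\delta$ with nonconstant potentials. Along a subsequence, the normalized forms $dU_\delta$ converge to some $\Omega\in\mathcal F$. At a stop, $Y\delta=\nabla U_\delta$. These forms therefore vanish at points converging to each $a_i$. So $\Omega(a_i)=0$ at every mark, contradicting (11). For all small tolerances, every hidden parameter thus has constant potential.

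*Step 2: failure of (12) gives a foliation.* Suppose that (12) fails for motions $q^k$ with tolerances $\epsilon_k\to0$. Fix a large $k$ and a basis $\delta_1,\dots,\delta_d$ of $K(q^k)$. Put $\mathcal D=\ker\mathbf M$. Choose the minors $\Delta,f_1,\dots,f_d$ of the largest sizes for which they do not vanish identically.

Let $m$ be the largest dimension spanned at any point by all brackets of the Cramer fields. Brackets of length at most $n$ attain it. Indeed, by analyticity, the maximal dimension increases strictly with the length until it stabilizes.

If $m=n$, Lemma 3 applies on a small ball and gives (12). Hence $m<n$. Choose $m$ brackets that are independent somewhere, and let $\Omega_k$ be the normalized form (10). Wherever $\Omega_k\ne0$, each $M_{\delta_l}$ has its maximal rank, and
$$\ker\Omega_k\triangleq\{v:\iota_v\Omega_k=0\}$$
is the span of all the brackets. It is therefore involutive and contains $\mathcal D$.

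*Step 3: the foliations cannot follow the task.* Pass to a subsequence on which $m$ is fixed and $\Omega_k\to\Omega\in\mathcal F$. The convergence is uniform in $q$. Choose a mark satisfying (11).

The form $\Omega(a_i)$ is a nonzero limit of decomposable forms, so its kernel has dimension $m$. Choose orthogonal coordinates $(x,y)\in\mathbb R^m\times\mathbb R^{n-m}$, centered at $a_i$, in which this kernel is $\{y=0\}$. Write $w_i=(w_x,w_y)$. Since $w_y\ne0$, there is an $\eta\in(0,1/4)$ with $\|w_y\|>\eta\|w_x\|$.

There is a box $B=\{\|x\|<r,\ \|y\|<r\}$ on which, for all large $k$, the form $\Omega_k$ is nonzero and its kernel is given by
$$dy=H_k(x,y)\,dx,\qquad\|H_k\|\le\eta .$$
By the Frobenius theorem, the leaf in $B$ through any point near $a_i$ is the graph of an $\eta$-Lipschitz function on $\{\|x\|<r\}$. If $m=0$, it is a single point.

Choose $\rho>0$ so small that $\gamma([s_i,s_i+\rho])\subset B$ and
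$$\|y(\gamma(s_i+\rho))\|>\eta\,\|x(\gamma(s_i+\rho))\|.\tag{13}$$
For large $k$, the motion $q^k$ stays in $B$ from its stop at the mark $s_i$ until a time at which $s(t)=s_i+\rho$. It solves the Euler–Lagrange equation of each $\delta_l$. By Step 1 and Lemma 2(b), this part of the motion is tangent to $\mathcal D$, so it remains in one leaf.

Its increment in $y$ is thus at most $\eta$ times its increment in $x$, in norm. Letting $k\to\infty$ contradicts (13). This proves (12), and hence $p_\epsilon\ge p-\nu$. Theorem 1 gives the reverse inequality. ∎

**Remark 3.** When $\nu=0$, Theorem 2 gives a positive answer to the off-line question. Every motion that follows a generic task closely enough admits a full rank stack, whichever planner or controller produced it. When $\nu\ge1$, reducing a positive tolerance never removes the loss.

**Remark 4.** Unknown friction does not affect Theorem 1. It can be included in Theorem 2 if the record contains both the motion and its time reversal, and every joint moves. Reversal changes the sign of the friction term only. A hidden change $\delta F_d$ of the diagonal friction matrix then satisfies $\delta F_d\,\dot q\equiv0$, so it is zero.

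## V. Extensions

### A. Bounded Joint Travel

Let $\ell(q)=\int\|\dot q\|\,dt$ be the joint travel. The next result gives the travel at which the loss of rank begins.

**Theorem 3.** (a) Under Assumption 1, every generic task has a constant $c_1>0$ with the following property. If a motion follows the task within $\epsilon\ge0$ and $\epsilon(1+\ell(q))\le c_1$, then $K(q)=\{0\}$. In particular, following the path exactly, with its stops, gives full rank under every timing.

(b) Let $\nu\ge1$, and consider any task whose path avoids gimbal lock, in the sense that $z_1,z_{n_2},z_{n_2+1}$ are linearly independent along it. There is a constant $c_2$ such that, for each $\epsilon\in(0,1]$, some smooth motion follows the task within $\epsilon$ and satisfies
$$\ell(q)\le c_2/\epsilon,\qquad K(q)\ne\{0\}.$$

*Proof.* (a) Otherwise, there are motions $q^k$ with $\epsilon_k(1+\ell(q^k))\to0$, each hiding a nonzero parameter $\delta$. By Step 1 of the preceding proof, its potential is constant for large $k$.

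Form (9) from a nonzero row of $M_\delta$ and a nonzero minor of maximal size. Normalize it to obtain a one-form $\Omega_k$, and pass to a limit $\Omega\in\mathcal F$. By (11), some short arc $\gamma([s_i,s_i+\rho])$ lies in a closed ball on which $\Omega\ne0$, and the integral of $\Omega$ over this arc is nonzero.

For large $k$, Lemma 2(b) gives $\Omega_k(\dot q^k)=0$ on the corresponding part of the motion, which begins at its stop. On that part, put $\bar q^k(t)=\gamma(s(t))$ and regard $\Omega_k$ as a row vector. Then
$$-\int\Omega_k(\bar q^k)\,d\bar q^k=\int\big[\Omega_k(q^k)-\Omega_k(\bar q^k)\big]dq^k+\int\Omega_k(\bar q^k)\,d(q^k-\bar q^k).$$
The forms in $\mathcal F$ are uniformly bounded and uniformly Lipschitz. The first term on the right is therefore $O(\epsilon_k\ell(q^k))$. The second is $O(\epsilon_k)$ after integration by parts, since $\gamma$ has finite length. The left side converges to a nonzero number, a contradiction.

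(b) Put $j=n_2+1$, $u_j=z_j$ and $\psi=\psi_{n_2}$. By Property 3,
$$\alpha_j=dq_j+\chi(\psi)\,d\phi_{n_1}+(z_{n_2}\cdot z_j)\,d\psi,\qquad\chi=z_1\cdot z_j .$$
The coefficient $z_{n_2}\cdot z_j$ is constant. The derivative $\chi'=z_1\cdot(z_{n_2}\times z_j)$ is bounded away from zero near the path.

For small $\eta>0$, cut $\gamma$ into $O(\eta^{-2})$ arcs of length at most $\eta^2$, with the marks among the cuts. For each arc, follow its chord in all coordinates except $q_j$, which is determined by $\alpha_j=0$. This leaves an error $O(\eta^2)$ in $q_j$ alone.

Still imposing $\alpha_j=0$, traverse a rectangle with side $\eta$ in $q_{n_2}$ and signed side $b$ in $q_1$. It changes $q_j$ by
$$\pm b\,[\chi(\psi+\eta)-\chi(\psi)],$$
so some $b=O(\eta)$ removes the error.

The complete curve stays within $O(\eta)$ of the task and has length $O(1/\eta)$. Take $\eta$ to be a small multiple of $\epsilon$, and use time laws as in Theorem 1. By (2), the nonzero parameter $\alpha_j^2$ is hidden. ∎

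### B. Tasks Given by Waypoints Alone

If the path between stops is free, parameters can be hidden without any rapid oscillation.

**Theorem 4.** (a) For every arm, there is a subspace of $\mathcal P$ of dimension $n-n_1$ with the following property. Every finite sequence of configurations can be visited, with a stop at each, by a smooth motion that hides this subspace and moves one joint at a time.

(b) Under Assumption 1, suppose that all axes are parallel to each other but not to $g$. If a motion stops at configurations $a$ and $b$ with $\phi_j(b)-\phi_j(a)\notin\pi\mathbb Z$ for all $j$, then $K(q)=\{0\}$.

*Proof.* (a) Fix a unit vector $u\perp z_1$. There is a home configuration at which every axis is orthogonal to $u$. Indeed, once $z_j\perp u$, the product $z_{j+1}\cdot u$ is a sinusoid of mean zero in $q_j$, so it can be made zero. Let $u_k$ be the vector attached to link $k$ that equals $u$ at home.

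Reach each waypoint from home by moving joints $1,2,\dots,n$ in turn, and return in the reverse order. While joint $j$ moves, all later joints are at their home values. For $k\ge j$, we then have $u_k=u_j\perp z_j$ and $\omega_k=\dot q_jz_j$. For $k<j$, we have $\omega_k=0$. Every $\alpha_k(\dot q)$ thus vanishes, and (2) applies.

For $k>n_1$, Property 3 gives $\Pi_k\omega_{k-1}\not\equiv0$. Since $u_k\perp z_k$, the function $\alpha_k^2=(u_k\cdot\omega_{k-1})^2$ depends nontrivially on $q_k$. The functions $\alpha_j^2$ with $j<k$ do not. Hence the $n-n_1$ parameters $\alpha_k^2$, $k>n_1$, are independent.

(b) Let $\delta\in K(q)$. By Property 2, assume that $\mu_j=0$ and $h_j\perp z_1$ for all $j$. Use $\phi_1,\dots,\phi_n$ as coordinates. At both stops,
$$\partial U_\delta/\partial\phi_j=-g\cdot(z_1\times h_j)=0 .$$
This is a sinusoid of mean zero in $\phi_j$, with two zeros that do not differ by a multiple of $\pi$. It therefore vanishes identically. Since $g$ is not parallel to $z_1$, it follows that $h_j=0$.

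Thus $L_\delta=\frac12\sum_jc_j\dot\phi_j^2$, and $c_j\ddot\phi_j\equiv0$. Each $\phi_j$ has zero velocity at a stop and is not constant, so every $c_j$ is zero. ∎

## VI. Conclusions

In this study, the off-line rank condition of [4] was examined for revolute arms whose desired trajectories are known only through their positions. Under gravity, with known friction and sufficiently many generic stops, an exactly known path guarantees rank $p$. A small positive tolerance guarantees exactly $p-\nu$. Waypoints alone guarantee at most $p-(n-n_1)$, so they never guarantee full rank for an arm with nonparallel axes.

The positive results use exact stops, and we have not proved them without stops. They concern the rank rather than the smallest eigenvalue of the stack. No uniform eigenvalue bound is possible for a stack of fixed size when the timing is free, since the motion may be arbitrarily slow. The exact loss for waypoints alone remains open in general.

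## Appendix: Proof of Lemma 1

There is nothing to prove if $\nu=0$, so let $\nu\ge1$. For $j\ge n_2$, work in the first $j$ joint coordinates and put
$$\mathcal D_j=\bigcap_{n_2<i\le j}\ker\alpha_i .$$
Thus $\mathcal D_{n_2}$ is the whole tangent space. When $u_j\cdot z_j=1$, every vector field $X$ in $\mathcal D_{j-1}$ has a unique lift to $\mathcal D_j$:
$$\tilde X=X-\big(u_j\cdot\omega_{j-1}(X)\big)\partial_j,\qquad\partial_j=\partial/\partial q_j .$$
The successive lifts of $\partial_1,\dots,\partial_{n_2}$ form a global analytic frame of $\mathcal D_j$. These fields are periodic and hence complete.

We choose the $u_j$ inductively, maintaining two statements:

1. $\mathcal D_j$ is bracket generating everywhere.
2. If $j<n$, there is a point at which $v\mapsto\Pi_{j+1}\omega_j(v)$ maps $\mathcal D_j$ onto $z_{j+1}^\perp$.

For $j=n_2$, the first statement is trivial. The range of $\omega_{n_2}$ is the plane spanned by $z_1$ and $z_{n_2}$. Since $z_{n_2+1}$ is not parallel to $z_{n_2}$, a choice of $q_{n_2}$ puts it outside this plane. This proves the second statement.

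Assume both statements for $j-1$, and let $x$ be the point in the second one. Choose a unit vector $b\perp z_j$ attached to link $j$. If $j<n$ and $\Pi_jz_{j+1}\ne0$, take $b$ in the direction of $\Pi_jz_{j+1}$. Write
$$b=e_1\cos q_j+e_2\sin q_j,$$
where $e_1,e_2$ are orthonormal, orthogonal to $z_j$, and attached to link $j-1$. We will take
$$u_j=z_j+\lambda b$$
with $\lambda$ large.

Near $x$, there are fields $X_1,X_2$ in $\mathcal D_{j-1}$ with $\Pi_j\omega_{j-1}(X_i)=-e_i$. Their lifts are
$$\tilde X_1=X_1+(c_1+\lambda\cos q_j)\partial_j,\qquad\tilde X_2=X_2+(c_2+\lambda\sin q_j)\partial_j,$$
where the functions $c_1,c_2$ depend on neither $q_j$ nor $\lambda$.

Every lift is affine in $\lambda$. A bracket of $k$ lifts therefore has a $\partial_j$ component of degree at most $k$ in $\lambda$. Its other components are those of the corresponding bracket in $j-1$ coordinates, and they do not depend on $\lambda$.

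Choose brackets $Z_1,\dots,Z_{j-1}$ of fields in $\mathcal D_{j-1}$ that form a basis at $x$. Let $\hat Z_i$ be the same brackets of the lifts. Fix an even $k$ larger than all their lengths. The identities
$$[\cos q_j\,\partial_j,\ \sin q_j\,\partial_j]=\partial_j,\qquad[\cos q_j\,\partial_j,\ \partial_j]=\sin q_j\,\partial_j$$
show that $W=\operatorname{ad}_{\tilde X_1}^{\,k-1}\tilde X_2$ has $\partial_j$ component $\lambda^k+O(\lambda^{k-1})$. Hence, at $(x,q_j)$,
$$\det(\hat Z_1,\dots,\hat Z_{j-1},W)=\lambda^k\det(Z_1,\dots,Z_{j-1})(x)+O(\lambda^{k-1}),$$
uniformly in $q_j$ by periodicity. For large $\lambda$, the brackets of $\mathcal D_j$ thus have full rank on the entire fiber above $x$.

Any point can be joined to this fiber by integral arcs of the frame of $\mathcal D_j$. To do so, apply the Chow–Rashevskii theorem in the first $j-1$ coordinates and lift the arcs. Nagano's theorem now gives full rank everywhere, which is the first statement.

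Finally, let $j<n$. Above $x$, the space $\omega_j(\mathcal D_j)$ lies in $u_j^\perp$. It projects onto $z_j^\perp$, because $\Pi_j\omega_j=\Pi_j\omega_{j-1}$. It therefore equals $u_j^\perp$. By the choice of $b$,
$$u_j\cdot z_{j+1}=z_j\cdot z_{j+1}+\lambda\,b\cdot z_{j+1}\ne0$$
for large $\lambda$. So $\Pi_{j+1}$ maps $u_j^\perp$ onto $z_{j+1}^\perp$, which is the second statement. The induction ends with $\mathcal D_n=\mathcal D^*$. ∎
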